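# A SHARP LOWER BOUND FOR DETERMINISTIC FIRST ORDER REFORMULATION METHODS FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mathematical programs with complementarity constraints (MPCCs) under MPCC-LICQ, augmented Lagrangian methods guarantee Clarke (C-) stationarity when their subproblems are solved to first order stationarity, and Mordukhovich (M-) stationarity when they are solved to second order stationarity. We ask whether better subproblems can close this gap. We consider deterministic methods that adaptively submit smooth problems, or continuous fixed point problems, on compact convex sets of any dimension. An exact solver returns a stationary or fixed point of its own choice. A call is charged only for the objective evaluations needed to evaluate the subproblem at one point. For objectives with $L$-Lipschitz gradient and initial gap $\Delta$, we prove that an $\varepsilon$-M-stationary point has worst-case cost $\Omega(L\Delta/\varepsilon^2)$. This holds with a single complementarity constraint and a number of variables polynomial in $L\Delta/\varepsilon^2$. The bound is unconditional and is attained without any solver. On the same problems, one first order call gives approximate C-stationarity and one second order call gives approximate M-stationarity. We also obtain a sharp bound, in the same model, for second order points of unconstrained problems. Solvers that promise more than stationarity, such as descent from a starting point, are not covered.

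**Key words.** mathematical programs with complementarity constraints, second order methods, M-stationarity, oracle complexity, Brouwer degree

**AMS subject classifications.** 90C33, 90C60, 90C30, 65K05

## 1. Introduction

This paper deals with the *mathematical program with complementarity constraints*

$$
\min f(z)\quad\text{s.t.}\quad H(z)=0,\quad G(z)\le0,\quad g(z)\ge0,\quad h(z)\ge0,\quad g(z)^th(z)\le0, \tag{MPCC}
$$

where all functions are $C^2$. The Mangasarian–Fromovitz condition fails at each of its feasible points. Algorithms are therefore analyzed with tailored tools: the linear independence condition MPCC-LICQ and the increasingly strong notions of Clarke, Mordukhovich, and strong (C-, M-, and S-) stationarity [24].

Many methods replace (MPCC) by smooth subproblems and pass them to a standard solver. Under MPCC-LICQ, Izmailov, Solodov, and Uskov [15] proved that feasible limit points of the augmented Lagrangian method ALGENCAN [1] are C-stationary. Andreani, Secchin, and Silva [4] proved that its second order version, ALGENCAN-SECOND [2], reaches M-stationarity. The same contrast occurs in the regularization of Scholtes [25] and in the elastic mode [5].

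Several relaxations were designed to obtain M-stationarity from first order conditions alone [18, 19]. Kanzow and Schwartz [20] showed that they lose this property when the subproblems are solved inexactly. Other methods reach M-stationarity or more by making discrete choices, through nonconvex projections [13, 16], swaps [7], or combinatorial subproblems [23]. One would like to know whether the right smooth reformulation has yet to be found, or whether there is none.

Exhibiting a bad stationary point does not answer this question. Consider the example discussed in [4],

$$
\min\ \tfrac12\left[(x-1)^2+(y-1)^2\right]\quad\text{s.t.}\quad x\ge0,\quad y\ge0,\quad xy\le0. \tag{1}
$$

The origin is a C-stationary point between two minimizers, and such points are forced by topology [17]. But a method that receives the origin can step away from it or change the next subproblem. It can also use a lifted reformulation whose stationary points are all decoded into good points. A negative answer has to exclude these possibilities too.

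In this paper we give such an answer. We introduce *first order schemes*. These are deterministic methods that may submit any smooth problem on a compact convex set to an exact solver, and may use the answers in any way. The solver promises only a stationary point. Its work is free, and a call is charged as one evaluation of the subproblem.

Let $L$ bound the Hessian of $f$, let $\Delta$ bound the initial optimality gap, and let $N=L\Delta/\varepsilon^2$ be large. For the class of section 2, which has one complementarity constraint and a coercivity condition, the worst-case costs in dimension $O(N^3)$ are as follows.

| Goal | Guarantee of the solver | Cost |
|---|---|---|
| $\varepsilon$-C-stationarity | first order stationarity | $1$ |
| $\varepsilon$-M-stationarity | second order stationarity | $1$ |
| $\varepsilon$-M-stationarity | first order stationarity, arbitrary subproblems | $\Theta(N)$ |
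| $\varepsilon$-M-stationarity | no solver | $\Theta(N)$ |

Our main result is the lower bound in the third row. In the worst case, a perfect first order solver saves at most a constant factor in the search for M-stationarity. The advantage of second order subproblem solutions found in [4] therefore cannot be recovered by redesigning the subproblems.

The closest earlier results are of two kinds. Carmon et al. [9] proved the bound $\Omega(N)$ for smooth stationarity without a solver. With a solver, that task takes one call on a compact convex domain. On the other hand, Hollender and Zampetakis [14] excluded efficient black-box reductions from stationarity on $\mathbb R^d$ to KKT points on a box. Kontogiannis, Panageas, and Pollatos [21] proved that finding second order points is PLS-hard, which rules out efficient continuous iterations for them under a complexity assumption. Our bound needs no such assumption and has the exact order. It also places no restriction on the dimension or the conditioning of the subproblems.

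The proof borrows two ideas. Our hard functions branch the chain construction of [9] into a tree. Our signed weights are a *design* in the sense of Nullstellensatz proof complexity, a tool used to separate discrete search problems [6, 8] and related to pebbling [10]. We combine them through the integral formula for the Brouwer degree.

Section 2 defines the schemes and the stationarity concepts. Section 3 proves the bounds in the table. Section 4 treats subproblems with general constraints and second order points of smooth functions. Section 5 contains final remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, $P_X$ for the projection onto a closed convex set $X$, and $z_+$ for the componentwise positive part of $z$. The smallest eigenvalue of a symmetric matrix $A$ is $\lambda_0(A)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

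## 2. Basic concepts

We work with the particular case of (MPCC) given by

$$
\min f(z)\quad\text{s.t.}\quad x\ge0,\quad y\ge0,\quad xy\le0,\qquad z=(w,x,y)\in\mathbb R^p\times\mathbb R\times\mathbb R. \tag{2}
$$

MPCC-LICQ holds at all its feasible points. Let $\mathcal F_p(L,\Delta,R)$ be the class of $C^2$ functions on $\mathbb R^{p+2}$ such that

$$
\|\nabla^2f\|\le L,\qquad f(0)-\inf f\le\Delta,\qquad z^t\nabla f(z)>0\ \text{ whenever }\|z\|\ge R.
$$

The last condition confines the stationary points to a known ball.

### 2.1. First order schemes

With a zero multiplier estimate, the augmented Lagrangian subproblem for (2) is

$$
\min_{z\in\Omega}\ L_\rho(z)=f(z)+\frac\rho2(xy)^2,\qquad \Omega=\{z\mid \|z\|_\infty\le R,\ x\ge0,\ y\ge0\}. \tag{3}
$$

With zero tolerances, ALGENCAN accepts any *stationary point* of (3), that is, any fixed point of $z\mapsto P_\Omega(z-\nabla L_\rho(z))$. ALGENCAN-SECOND accepts any *second order point*: a stationary point at which $\nabla^2L_\rho$ is positive semidefinite on the variables that are not at a bound. The next definition keeps the first guarantee and allows arbitrary subproblems.

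**DEFINITION 2.1.** *A* first order scheme *for a class $\mathcal G$ of functions is a deterministic procedure, with unlimited computing power, that knows $\mathcal G$. It learns about $f\in\mathcal G$ through two operations, each chosen on the basis of all previous answers.*

- *An* evaluation *at any point $z$ returns $f(z)$ and all existing derivatives of $f$ at $z$. It costs $1$.*
- *A* call *specifies a nonempty compact convex set $X\subset\mathbb R^k$, with $k$ arbitrary, and a deterministic routine that computes a map $\Psi:X\to X$ at any given point using at most $T$ evaluations. The map must be continuous for every $f\in\mathcal G$ consistent with the previous answers. The solver returns a fixed point of $\Psi$. The call costs $T$.*

*The scheme must stop with a correct output for every $f\in\mathcal G$ and every choice of fixed points. Its* cost *is the supremum of the total cost over these runs.*

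A stationary point of any $C^1$ function $F$ on $X$ is obtained with $\Psi(\xi)=P_X(\xi-\nabla F(\xi))$. In particular, (3) is a call of cost $1$. The definition also covers smoothed and lifted reformulations, primal-dual systems, and variational inequalities on compact convex sets. Subproblems with nonconvex constraints are treated in subsection 4.1. The words "first order" refer to the guarantee of the solver, since the subproblems may involve derivatives of any order.

### 2.2. Stationarity concepts for MPCC

The following quantitative notions are in the spirit of the sequential conditions of [3]. They allow errors in both feasibility and optimality.

**DEFINITION 2.2.** *Let $\bar z=(\bar w,\bar x,\bar y)$ be feasible for* (2)*, and let $\lambda=(0,\lambda^x,\lambda^y)$ satisfy $\bar x\lambda^x=\bar y\lambda^y=0$.*

- *We call $(\bar z,\lambda)$ a* C-pair *if $\lambda^x\lambda^y\ge0$.*
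- *We call it an* M-pair *if $\lambda^x\lambda^y=0$ or both $\lambda^x$ and $\lambda^y$ are positive.*

*A point $z$ is* $\varepsilon$-C-stationary *(*$\varepsilon$-M-stationary*) if there is a C-pair (an M-pair) with*

$$
\|\nabla f(z)-\lambda\|\le\varepsilon\quad\text{and}\quad\|z-\bar z\|\le\varepsilon/L.
$$

For $\varepsilon=0$ these are the usual concepts. Both sets of pairs are closed.

## 3. Complexity results for MPCCs

We begin with the upper bounds. The first two items below are versions, uniform over the class, of the results of [15] and [4]. The third is the standard projected gradient estimate.

**THEOREM 3.1.** *Given $L,\Delta,R,\varepsilon>0$, there is $\bar\rho$ such that the following hold for all $\rho\ge\bar\rho$, all $p$, and all $f\in\mathcal F_p(L,\Delta,R)$.*

(a) *Every stationary point of* (3) *is $\varepsilon$-C-stationary.*

(b) *Every second order point of* (3) *is $\varepsilon$-M-stationary.*

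(c) *An $\varepsilon$-M-stationary point can be found with at most $1+8L\Delta/\varepsilon^2$ evaluations and no calls.*

*Proof.* Let $z$ be stationary for (3). Since $0\in\Omega$, we have $z^t\nabla f(z)+2\rho(xy)^2\le0$. Hence $\|z\|<R$ and $\nabla_wf(z)=0$. Moreover, $\|\nabla f(z)\|\le\sqrt{2L\Delta}+LR$, so $\rho(xy)^2$ is bounded uniformly over the class.

Write $\alpha=\partial_xf(z)$ and $\beta=\partial_yf(z)$. If (a) or (b) fails, there is a sequence of counterexamples along which $\rho\to\infty$ and $(x,y,\alpha,\beta)\to(x^*,y^*,\alpha^*,\beta^*)$, with $x^*y^*=0$. It suffices to show that this limit satisfies the conditions of a C-pair or an M-pair, respectively.

If $xy=0$ along a subsequence, stationarity gives $x\alpha=y\beta=0$, and $\alpha,\beta\ge0$ when $x=y=0$. So the conditions of an M-pair hold and pass to the limit.

Otherwise, eventually $x,y>0$, $\alpha=-\mu y$, and $\beta=-\mu x$, where $\mu=\rho xy$. Then $x\alpha=y\beta$, so both products vanish in the limit, and $\alpha^*,\beta^*\le0$. This proves (a). If the limit is not an M-pair, then $\alpha^*,\beta^*<0$, so $x^*=y^*=0$ and $\mu\to\infty$. For $d=(0,x,-y)$ we eventually get

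$$
d^t\nabla^2L_\rho(z)d\le L(x^2+y^2)-2\mu xy=\mu^{-2}\left[L(\alpha^2+\beta^2)-2\mu\alpha\beta\right]<0.
$$

This proves (b).

For (c), put $z^0=0$ and let $z^{k+1}$ minimize $\nabla f(z^k)^tz+L\|z-z^k\|^2$ over the feasible set. With $d^k=z^{k+1}-z^k$, we have $f(z^{k+1})\le f(z^k)-\frac L2\|d^k\|^2$, and $(z^{k+1},\nabla f(z^k)+2Ld^k)$ is an M-pair. Thus $z^k$ is $\varepsilon$-M-stationary once $2L\|d^k\|\le\varepsilon$. Each earlier step decreases $f$ by more than $\varepsilon^2/(8L)$. $\square$

Our main result says that calls cannot improve the order in (c).

**THEOREM 3.2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $N=L\Delta/\varepsilon^2\ge C$ and $R\ge C\sqrt{\Delta/L}$. Then there are $p\le CN^3$ and a finite class $\mathcal G\subset\mathcal F_p(L,\Delta,R)$ of $C^\infty$ functions such that every first order scheme for $\mathcal G$ that outputs an $\varepsilon$-M-stationary point of* (2) *has cost at least $cN$.*

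The functions will be indexed by subtrees of a binary tree. We first show that finding a leaf of an unknown subtree is expensive. We then construct functions whose approximate M-stationary points reveal such a leaf.

### 3.1. Common fixed points

The next lemma tells an adversarial solver which fixed point to return. For real weights $\pi(I)$, write $\pi(\mathcal C)=\sum_{I\in\mathcal C}\pi(I)$.

**LEMMA 3.3.** *Let $X\subset\mathbb R^k$ be nonempty, compact, and convex. Let $\Psi_I:X\to X$, $I\in\mathcal J$, be finitely many continuous maps, with real weights such that $\pi(\mathcal J)\ne0$. Call a set of the form $\{I\in\mathcal J\mid\Psi_I(\xi)=\xi'\}$, with $\xi,\xi'\in X$, a* cell*. Then there is a cell $\mathcal C$ with $\pi(\mathcal C)\ne0$ whose maps have a common fixed point.*

*Proof.* Extend the maps to $\mathbb R^k$ by composing with $P_X$. This changes neither the cells nor the fixed points. Fix $\alpha>0$.

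We first construct bounded Lipschitz maps $\hat\Psi_I$ such that, for all $\xi$,

$$
\|\hat\Psi_I(\xi)-\Psi_I(\xi)\|_\infty\le2\alpha|\mathcal J|,\qquad
\Psi_I(\xi)=\Psi_{I'}(\xi)\ \Rightarrow\ \hat\Psi_I(\xi)=\hat\Psi_{I'}(\xi). \tag{4}
$$

Mollification gives bounded Lipschitz approximations with error at most $\alpha$ in each coordinate. At each point and in each coordinate, sort their $|\mathcal J|$ values as $o_1\le o_2\le\cdots$, and replace $o_i$ by

$$
o_1+\sum_{j<i}(o_{j+1}-o_j-2\alpha)_+.
$$

This operation is continuous and piecewise linear in the values. It moves each of them by at most $2\alpha(|\mathcal J|-1)$, and it merges any two that differ by at most $2\alpha$. This gives (4).

Put $F_I(\xi)=\xi-\hat\Psi_I(\xi)$, and let $\omega$ be a smooth probability density supported in $[-\alpha,\alpha]^k$. A bounded perturbation of the identity has Brouwer degree one, so

$$
\int_{\mathbb R^k}\omega(F_I(\xi))\det\nabla F_I(\xi)\,d\xi=1. \tag{5}
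$$

For smooth maps this is the integral formula for the degree [12]. It extends to $F_I$ by mollification and dominated convergence.

A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set [11, section 3.1]. Hence, for almost every $\xi$, the equality $F_I(\xi)=F_{I'}(\xi)$ implies $\nabla F_I(\xi)=\nabla F_{I'}(\xi)$ for all $I,I'$. By (5) and $\pi(\mathcal J)\ne0$, there is such a $\xi$ with

$$
\sum_{I\in\mathcal J}\pi(I)\,\omega(F_I(\xi))\det\nabla F_I(\xi)\ne0.
$$

By (4), the factor multiplying $\pi(I)$ is constant on each cell determined by $\xi$. So there is a cell $\mathcal C$ with $\pi(\mathcal C)\ne0$ on which this factor is nonzero. Therefore

$$
\|\xi-\Psi_I(\xi)\|_\infty\le\alpha(1+2|\mathcal J|)\quad\text{for all }I\in\mathcal C.
$$

Let $\alpha\to0$. There are finitely many cells and the points $\xi$ stay bounded. Along a subsequence the cell is constant and $\xi$ converges to a common fixed point of its maps. $\square$

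### 3.2. Signed weights on trees

Fix $D\ge1$. The *nodes* are the binary strings of length at most $D$. The empty string is the *root*, the strings of length $D$ are the *leaves*, and the nodes that are not leaves are *internal*. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\parallel v$ if neither is a prefix of the other. The parent of a nonroot node $v$ is $v^-$ and its sibling is $\bar v$.

Let $\mathcal I$ consist of the prefix-closed sets $I$ of nodes that contain the root and at least one child of each of their internal nodes. Define

$$
\pi(I)=(-1)^{\#\{u\ \mid\ \text{both children of }u\text{ belong to }I\}}.
$$

Thus "left child only," "right child only," and "both children" have weights $1$, $1$, and $-1$, like the indices of the two minimizers and the origin in (1).

Let $b_v(I)$ be $1$ if $v\in I$ and $0$ otherwise. Let $\mathcal P_n$ be the space of functions on $\mathcal I$ spanned by the products of at most $n$ of the $b_v$.

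**LEMMA 3.4.** *We have $\pi(\mathcal I)=1$. For every leaf $v$ and every $P\in\mathcal P_{D-1}$,*

$$
\sum_{I\in\mathcal I}\pi(I)\,b_v(I)P(I)=0.
$$

*Proof.* The total weight $m_D$ for depth $D$ satisfies $m_0=1$ and $m_D=2m_{D-1}-m_{D-1}^2$. Hence $m_D=1$.

Let $S$ be a set of at most $D$ nodes that contains $v$. We must show that the trees $I\supset S$ have total weight zero. The $D$ subtrees rooted at the siblings of the nonroot prefixes of $v$ are disjoint and do not contain $v$. One of them, rooted at $\bar u$ with $u\preceq v$, therefore misses $S$.

Group the trees $I\supset S$ by their part outside this subtree. All of them contain $u$. Each group has one tree without $\bar u$, of weight $\pi_0$, say. The other trees of the group have total weight $-\pi_0$, by the first assertion applied at $\bar u$. So each group has weight zero. $\square$

**LEMMA 3.5.** *Let $\{f_I\}_{I\in\mathcal I}$ be a family of functions. Suppose that the answer to an evaluation at $z$ depends only on the intersection of $I$ with two root-to-leaf paths determined by $z$. Then every first order scheme that outputs a leaf belonging to $I$ has cost at least $D/2$.*

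*Proof.* The intersection of $I$ with a path is an initial segment. The indicator of a given segment has the form $b_v-b_{v'}$ or $b_v$. Hence the set of trees that give a specified answer to an evaluation has its indicator in $\mathcal P_2$.

We answer the scheme while maintaining a set $\mathcal J\subset\mathcal I$ of trees consistent with all answers, such that

$$
\pi(\mathcal J)\ne0\quad\text{and}\quad\mathbf 1_{\mathcal J}\in\mathcal P_{2n}, \tag{6}
$$

where $n$ is the cost so far. Initially $\mathcal J=\mathcal I$. For an evaluation, we partition $\mathcal J$ by the answer and keep a part of nonzero weight.

For a call of cost $T$, we apply Lemma 3.3, return the common fixed point, and keep the cell $\mathcal C$. This cell is defined by the output of the routine at one point. It is therefore a disjoint union of subsets of $\mathcal J$, each specified by the answers to at most $T$ evaluations. Thus $\mathbf 1_{\mathcal C}\in\mathcal P_{2(n+T)}$, and (6) is preserved.

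When the scheme stops, it outputs a leaf $v$ that belongs to every $I\in\mathcal J$. Then

$$
\sum_{I\in\mathcal I}\pi(I)\,b_v(I)\mathbf 1_{\mathcal J}(I)=\pi(\mathcal J)\ne0,
$$

and Lemma 3.4 gives $2n\ge D$. $\square$

### 3.3. The hard functions

We now build a function with a descending valley along each branch of $I$. The difficulty is to let an evaluation see only two paths while keeping the Hessian bounded independently of $D$.

Fix two nondecreasing $C^\infty$ functions on $\mathbb R$.

- The function $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $\sigma\ge0$ and $\sigma''$ is bounded, $(\sigma')^2\le C\sigma$.
- The function $\Phi$ vanishes on $(-\infty,-1]$, is convex on $(-\infty,4]$, and is constant on $[5,\infty)$. It satisfies $\Phi'\ge5$ and $\Phi''\ge2$ on $[-\frac12,4]$.

Put $\gamma(s)=s-\Phi'(s)+\Phi'(-s)$. This function is odd, and there is a constant $\Lambda\ge1$ such that

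$$
-\Lambda s\le\gamma(s)\le-s\quad\text{for }0\le s\le4. \tag{7}
$$

Take one real variable $t_u$ for each internal node $u$. For the children of $u$ set $s_{u0}=t_u$ and $s_{u1}=-t_u$, and set $s_{\rm root}=4$. For each nonroot node $v$, define

$$
r_v=\sum_{j\parallel v}\sigma(s_j-1),\qquad q_v=\sum_{j\succeq v}\sigma(s_j-2),\qquad
\chi_v=\sigma\!\left(2-\frac{6r_v}{1+q_v}\right).
$$

Finally, let

$$
A_v=\sigma(s_{v^-}-3)\,\Phi(s_v),\qquad W_I(t)=\sum_{v\in I,\ v\ne{\rm root}}A_v\chi_v.
$$

We say that $v$ is *visible* at $t$ if $s_{v^-}\ge3$ and $3r_v\le1+q_v$. Visibility does not depend on $I$. If $v$ is not visible, then $A_v\chi_v$ vanishes near $t$.

**LEMMA 3.6.** (a) *Two incomparable nodes $v,v'$ that are visible at $t$ are siblings, and $q_v,q_{v'}$ vanish near $t$. In particular, the visible nodes lie on two root-to-leaf paths.*

(b) *There is an absolute constant $C_0$ such that $0\le W_I\le C_0D$, $\|\nabla W_I\|\le C_0\sqrt D$, and the second and third derivatives of $W_I$ have norm at most $C_0$.*

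*Proof.* (a) We have $q_{v'}\le r_v\le(1+q_v)/3$, and the same with $v$ and $v'$ exchanged. Hence $q_v,q_{v'}\le\frac12$, and so $r_v,r_{v'}\le\frac12$. Every node $j$ with $s_j\ge2$ is therefore comparable with both $v$ and $v'$, which makes it a strict prefix of both. Applied to the two parents, this shows that they coincide. It also shows that $s_j<2$ throughout the subtrees of $v$ and $v'$. Finally, the maximal visible nodes are pairwise siblings, so there are at most two of them.

(b) Let primes denote derivatives along a unit direction. Each $A_v$ is a function of at most two variables with bounded derivatives, and each variable occurs in at most six of the $A_v$. Thus

$$
\sum_v\left(|A_v'|^2+|A_v''|+|A_v'''|\right)\le C. \tag{8}
$$

By the Cauchy–Schwarz inequality and $(\sigma')^2\le C\sigma$, we have $|r_v'|^2\le Cr_v$ and $|q_v'|^2\le Cq_v$. The second and third derivatives of $r_v$ and $q_v$ are bounded by $C$. For visible $v$, the chain rule then gives

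$$
|\chi_v'|^2+|\chi_v''|+|\chi_v'''|\le\frac{C}{1+q_v},
$$

and the left side is zero unless $6r_v\ge1+q_v$.

Consider the visible nodes on one path that satisfy this last inequality. Let $v$ be the one nearest the root, and let $v'$ be any of them. Since $r$ is nondecreasing down the path,

$$
1+q_{v'}\ge3r_{v'}\ge3r_v\ge(1+q_v)/2.
$$

There are at most $1+q_v$ such nodes, because the parent of each $v'\ne v$ contributes $1$ to $q_v$. Hence the sum of $1/(1+q_{v'})$ over them is at most $2$. By (a),

$$
\sum_{v\text{ visible}}\left(|\chi_v'|^2+|\chi_v''|+|\chi_v'''|\right)\le C. \tag{9}
$$

There are at most $2D$ visible nodes. The Leibniz rule, the Cauchy–Schwarz inequality, (8), and (9) give the stated bounds along every direction. The operator norm bounds follow by polarization. $\square$

Next we locate the approximate stationary points of $\frac12\|t\|^2-W_I(t)$.

**LEMMA 3.7.** *Suppose that $\|t-\nabla W_I(t)\|_\infty\le\frac12$. Then there is $u\in I$ with $s_u\ge4$ such that $s_j\le\frac12$ for all $j\not\preceq u$. If $u$ is internal, both its children belong to $I$.*

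*Proof.* For a nonroot node $j$, let $\partial_j=\pm\partial/\partial t_{j^-}$, with the sign for which $\partial_js_j=1$. The hypothesis reads

$$
|s_j-\partial_jW_I|\le\tfrac12\quad\text{for all such }j. \tag{10}
$$

Call a nonroot node $v$ *live* if $v\in I$ and $A_v\chi_v>0$. Live nodes are visible. The terms of $W_I$ are nonnegative, so only live nodes contribute to its gradient.

*Step 1: every live node has $\chi_v=1$.* Otherwise, take a live node $v$ of least depth with $\chi_v<1$. Then $r_v>0$, so there is $j\parallel v$ with $s_j>1$. We have $j\ne\bar v$, because $s_v>-1$. Since $s_{\bar j}<-1$, no term depends on $s_{\bar j}$ near $t$.

Let $v'$ be live. By Lemma 3.6(a), it is comparable with $v$ or equals $\bar v$. In both cases neither $v'$ nor its parent is $j$, so $\partial_jA_{v'}=0$. We also have $\partial_j\chi_{v'}\le0$, for the following reasons.

- If $v'$ is a strict prefix of $v$, then $\chi_{v'}$ attains its maximum $1$, so its gradient vanishes.
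- If $v'\succeq v$, then $j\parallel v'$, so $s_j$ enters $\chi_{v'}$ only through $r_{v'}$.
- If $v'=\bar v$, then $q_{v'}$ vanishes near $t$, so again only $r_{v'}$ can depend on $s_j$.

Thus $\partial_jW_I\le0$, which contradicts (10).

*Step 2: the nonroot nodes with $s_j>\frac12$ belong to $I$ and are pairwise comparable.* Call these nodes *positive*. By Step 1,

$$
\nabla W_I=\sum_{v\text{ live}}\nabla A_v.
$$

The derivative $\partial_jA_v$ can be positive only if $v=j$ or $v^-=j$. By (10), each positive node is therefore live or the parent of a live node, and so belongs to $I$.

Suppose that two positive nodes were incomparable. The corresponding live nodes would be incomparable, hence siblings, and the positive nodes would have to be these siblings. This is impossible because $s_v+s_{\bar v}=0$.

*Step 3: conclusion.* Let $u$ be the deepest node with $s_u\ge4$. It is the root or a positive node. If it is a leaf, Step 2 finishes the proof.

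Otherwise, choose a child $v$ of $u$ as follows. If a positive node lies strictly below $u$, take the child leading to it. If not, take any child in $I$. In both cases $v\in I$, and $v$ is comparable with all positive nodes. Hence $r_v=0$ and $-\frac12\le s_v<4$, so $v$ is live. The children of $\bar v$ are not live.

If $\bar v$ were not live, we would have $\partial_vW_I\ge\Phi'(s_v)\ge5$, contradicting (10). So $\bar v$ is live, and both children belong to $I$. By Lemma 3.6(a), no node strictly below $v$ is live, and hence none is positive. It follows that $s_v-\partial_vW_I=\gamma(s_v)$. Now (7) and (10) give $s_v\le\frac12$. Thus all positive nodes are prefixes of $u$. $\square$

We now reduce the dimension by substituting $t_u=a_u^tw$, where the $a_u$ are nearly orthogonal unit vectors. Each $s_v$ becomes a $1$-Lipschitz function of $w$. We also construct a function $\tau$ that equals the unstable coordinate at each saddle point.

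**LEMMA 3.8.** *There is an absolute constant $C_1\ge1$ with the following property. For each $\eta\in(0,\frac18]$ and $D\ge1$, there are $p\le C\eta^{-4}D^3$, unit vectors $a_u\in\mathbb R^p$, and $C^\infty$ functions $\tau$ and $\varphi_I$, $I\in\mathcal I$, on $\mathbb R^p$ such that:*

(a) *$\varphi_I(0)-\inf\varphi_I\le C_1D$, $\|\nabla\varphi_I(w)-w\|\le C_1\sqrt D$, and $|\tau|\le2$. The second and third derivatives of $\varphi_I$, and the first and second derivatives of $\tau$, have norm at most $C_1$.*

(b) *The family $\{\varphi_I\}$ satisfies the hypothesis of Lemma* 3.5.

(c) *If $\|\nabla\varphi_I(w)\|\le\frac14$, then either there is a leaf $u\in I$ with*

$$
s_u\ge4\quad\text{and}\quad s_j\le\tfrac12\ \text{ for all other leaves }j, \tag{11}
$$

*or there is an internal node $u$ with $|t_u|\le\frac12$ and*

$$
\tau(w)=t_u,\quad \nabla\tau(w)=a_u,\quad |a_u^t\nabla\varphi_I(w)-\gamma(t_u)|\le\eta,\quad a_u^t\nabla^2\varphi_I(w)a_u\le-2. \tag{12}
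$$

*Proof.* Define

$$
n_u=\sum_{j\not\preceq u}\sigma(s_j-1),\qquad \tau_0(t)=\sum_{u\text{ internal}}\sigma(s_u-3)\,\sigma(1-2n_u)\,t_u.
$$

The term of $u$ vanishes near $t$ unless $s_u\ge3$ and $n_u\le\frac12$. Two nodes with these properties are prefixes of each other, so there is at most one. For that node $|t_u|<2$, and the first two derivatives of $n_u$ are bounded as in Lemma 3.6. Hence $|\tau_0|\le2$, and the first two derivatives of $\tau_0$ are bounded by $C$.

Choose integers $\kappa$ and $K$, as small as possible, with

$$
\sqrt\kappa\ge2C_0+1,\qquad K\ge8\kappa+1,\qquad C_0/\sqrt K\le\eta.
$$

There are unit vectors $a_u\in\mathbb R^p$, with $p\le CK^2D^3$, such that $|a_u^ta_j|\le1/(KD)$ for $u\ne j$. Indeed, for independent vectors with random entries $\pm p^{-1/2}$, each of the fewer than $4^D$ pairs violates this with probability at most $2\exp(-p/(2K^2D^2))$, by Hoeffding's inequality. Gershgorin's theorem, applied to the Gram matrix, gives

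$$
\sum_{u\in J}(a_u^td)^2\le2\|d\|^2\quad\text{whenever }|J|\le KD. \tag{13}
$$

With $t_u=a_u^tw$, put

$$
\zeta(w)=\sigma\!\left(2-\frac{\|w\|^2}{\kappa D}\right),\qquad
\varphi_I(w)=\tfrac12\|w\|^2-\zeta(w)W_I(t),\qquad \tau(w)=\zeta(w)\tau_0(t).
$$

Item (b) follows from Lemma 3.6(a).

For (a), we need only bound $\zeta W_I$, $\zeta\tau_0$, and their derivatives where $\|w\|^2\le2\kappa D$. There, (13) shows that at most $4\kappa D$ nodes have $|t_u|\ge1$. Near $t$, the functions $W_I$ and $\tau_0$ depend only on the variables indexed by

$$
J=\{u\text{ internal}\mid |t_u|\ge1\text{ or }s_u\ge3\},
$$

and $|J|\le8\kappa D+1\le KD$. By (13), their derivative bounds carry over to the variable $w$, up to absolute factors. The derivative of order $i\le3$ of $\zeta$ has norm at most $CD^{-i/2}$. The Leibniz rule now gives (a), with a constant that does not depend on $K$.

For (c), note that $W_I\ge0$ and $w^t\nabla\zeta\le0$, so

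$$
w^t\nabla\varphi_I(w)\ge\|w\|\left(\|w\|-2C_0\sqrt D\right).
$$

If $\|\nabla\varphi_I(w)\|\le\frac14$, then $\|w\|^2<\kappa D$ and $\zeta=1$ near $w$. For every internal $u$,

$$
\left|a_u^t\nabla\varphi_I(w)-\Big(t_u-\frac{\partial W_I}{\partial t_u}\Big)\right|\le\frac{\sqrt{|J|}\,\|\nabla W_I\|}{KD}\le\frac{C_0}{\sqrt K}\le\eta. \tag{14}
$$

So Lemma 3.7 applies and yields a node $u$. If $u$ is a leaf, we have (11).

Suppose that $u$ is internal. Then $|t_u|\le\frac12$. Near $t$, we have $\tau_0=\sigma(s_u-3)t_u$, and $W_I$ depends on $t_u$ only through the term $\sigma(s_u-3)[\Phi(t_u)+\Phi(-t_u)]$. Since $s_u\ge4$, this and (14) give the first three relations in (12), as well as $\partial^2W_I/\partial t_u^2\ge4$. The vector $(a_j^ta_u)_{j\in J}$ is within $K^{-1/2}$ of the coordinate vector of $u$. Hence

$$
a_u^t\nabla^2\varphi_I(w)a_u\le1-4+3C_0/\sqrt K\le-2.\qquad\square
$$

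### 3.4. Proof of the lower bound

It remains to show that one complementarity constraint can exclude all the saddle points (12) at once.

*Proof of Theorem* 3.2. Fix the absolute constants

$$
B=2\sqrt\Lambda\ge2,\qquad \delta=\frac1{10BC_1},\qquad \eta=\frac\delta4,
$$

and apply Lemma 3.8. Let $\theta$ be a bounded $C^\infty$ function with bounded derivatives such that $|\theta'|\le1$ and $\theta(x)=x$ for $|x|\le2B+1$. Define

$$
f_I(w,x,y)=\varphi_I(w)+\tfrac12\left(x^2+y^2+B^2\tau(w)^2\right)-B\left(\theta(x)-\theta(y)\right)\tau(w)-\delta(x+y).
$$

Since $\tau$ does not depend on $I$, this family satisfies the hypothesis of Lemma 3.5. By Lemma 3.8(a), there is an absolute constant $\ell\ge1$ such that $f_I\in\mathcal F_p(\ell,\ell D,\ell\sqrt D)$.

We claim that *if $(z,\lambda)$ is an M-pair and $\|\nabla f_I(z)-\lambda\|\le\eta$, then* (11) *holds at $w$ for a leaf $u\in I$.* We have

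$$
\partial_xf_I=x-B\theta'(x)\tau-\delta,\qquad \partial_yf_I=y+B\theta'(y)\tau-\delta.
$$

If $x>0$, then $\lambda^x=0$, and so $x\le2B+\delta+\eta$. The same holds for $y$. Thus $\theta$ is the identity near $x$ and near $y$.

If $x=y=0$, then $\lambda^x+\lambda^y\le-2\delta+2\eta<0$, and the definition of an M-pair forces $\lambda^x\lambda^y=0$. So in all cases either $y=\lambda^x=0$ or $x=\lambda^y=0$. Put $\iota=1$ if the first alternative holds and $\iota=-1$ otherwise, and let $e=x-y-B\tau(w)$. The partial derivative with zero multiplier equals $\iota e-\delta$. Since also $\iota(x-y)\ge0$, we obtain

$$
\tfrac34\delta\le\iota e\le\tfrac54\delta,\qquad \iota B\tau(w)\ge-\tfrac54\delta. \tag{15}
$$

Now $\nabla_wf_I=\nabla\varphi_I-Be\nabla\tau$ has norm at most $\eta$. Therefore

$$
\|\nabla\varphi_I(w)\|\le\eta+\tfrac54\delta BC_1\le\tfrac14,
$$

and Lemma 3.8(c) applies. Suppose that (12) holds. Taking the inner product of $\nabla_wf_I$ with $a_u$ gives $|\gamma(t_u)-Be|\le2\eta$. Hence

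$$
\gamma(\iota t_u)\ge\tfrac34B\delta-\tfrac12\delta\ge\tfrac12B\delta.
$$

By (7) and the oddness of $\gamma$, we get $\iota t_u\le-B\delta/(2\Lambda)$. Then $\iota B\tau(w)\le-2\delta$, which contradicts (15). The claim is proved.

Finally, we rescale. Put

$$
\beta=\frac{2\ell\varepsilon}{\eta L},\qquad D=\left\lfloor\frac{\Delta}{L\beta^2}\right\rfloor=\left\lfloor\frac{\eta^2N}{4\ell^2}\right\rfloor,\qquad
\tilde f_I(z)=\frac{L\beta^2}{\ell}f_I(z/\beta).
$$

For $N\ge C$ we have $D\ge1$. The functions $\tilde f_I$ belong to $\mathcal F_p(L,\Delta,\ell\sqrt{\Delta/L})$, and we let $\mathcal G$ consist of them.

Let $z$ be $\varepsilon$-M-stationary for $\tilde f_I$, with M-pair $(\bar z,\lambda)$. Then $\|\nabla\tilde f_I(\bar z)-\lambda\|\le2\varepsilon$, that is,

$$
\left\|\nabla f_I(\bar z/\beta)-\frac{\eta}{2\varepsilon}\lambda\right\|\le\eta.
$$

By the claim, (11) holds at $\bar w/\beta$ for a leaf $u\in I$. Since $\|w-\bar w\|/\beta\le1$, this $u$ is the unique leaf $v$ that maximizes $s_v$ at $w/\beta$. It can be computed from $z$ at no cost. By Lemma 3.5, the scheme has cost at least $D/2\ge cN$. $\square$

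*Remark* 1 (outer iterations). Suppose that each outer iteration of a scheme has bounded cost, as in an augmented Lagrangian method. Then the scheme needs $\Omega(N)$ outer iterations in the worst case, whatever its penalty function and its parameter updates. The bound also holds for every stationarity notion that implies $\varepsilon$-M-stationarity.

*Remark* 2 (generic perturbations). Consider a randomized scheme that, for each $f\in\mathcal G$, almost surely succeeds within cost $n$ against all choices of the solver. As $\mathcal G$ is finite, one value of the random seed works for all of $\mathcal G$. Hence $n\ge cN$. In particular, almost sure guarantees based on generic perturbations do not avoid the bound.

## 4. Extensions

### 4.1. General constraints

Relaxation methods use subproblems with nonconvex constraints, such as

$$
\min F(\xi)\quad\text{s.t.}\quad H(\xi)=0,\quad G(\xi)\le0,\quad \xi\in X, \tag{16}
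$$

where $X$ is nonempty, compact, and convex and the functions are $C^1$. Let $V=\frac12(\|H\|^2+\|G_+\|^2)$.

An *NLP call* of cost $T$ specifies a tolerance $\alpha>0$ and a problem (16) whose values and gradients at a point are computed with at most $T$ evaluations. The solver returns one of the following, at its own choice.

- An approximate KKT point. This is a point $\xi\in X$ with $V(\xi)\le\alpha$, together with multipliers $\mu^H$ and $\mu^G\ge0$, such that $\mu_i^G=0$ when $G_i(\xi)<0$ and the projected gradient of the Lagrangian has norm at most $\alpha$.
- A point $\xi\in X$ with $V(\xi)>\alpha$ at which the projected gradient of $V$ has norm at most $\alpha$. This answer is allowed only if $V$ has an infeasible stationary point on $X$.

These are the usual outcomes of a solver such as ALGENCAN [1].

**COROLLARY 4.1.** *Theorem* 3.2 *remains true, with $c$ halved, for schemes that may also make NLP calls.*

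*Proof.* We simulate an NLP call at cost $2T$. Obtain a stationary point $\xi$ of $F+\rho V$ on $X$ by one call, and evaluate the data of (16) there. If $V(\xi)\le\alpha$, the multipliers $\rho H(\xi)$ and $\rho G(\xi)_+$ give the first answer.

Otherwise, use $\xi=P_X(\xi-\nabla V(\xi)-\nabla F(\xi)/\rho)$. It shows that the projected gradient of $V$ has norm at most $\max_X\|\nabla F\|/\rho$, which is below $\alpha$ for large $\rho$. If this case can occur for arbitrarily large $\rho$, then by compactness $V$ has a stationary point with $V\ge\alpha$, and the second answer is allowed. Since $\mathcal G$ is finite, one $\rho$ works for all functions consistent with the previous answers. $\square$

Thus the loss of M-stationarity under inexactness, found in [20] for particular relaxations, has a general counterpart. With the solver above, every family of smooth relaxations needs cost $\Omega(N)$, however small its positive tolerances are.

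### 4.2. Second order points of smooth functions

The functions $\varphi_I$ also show that a first order solver is of no help, in the worst case, in avoiding saddle points.

**THEOREM 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $M,\Delta,\varepsilon>0$ and suppose that $N_2=\Delta\sqrt M\,\varepsilon^{-3/2}\ge C$. Then there is a finite class of $C^\infty$ functions $\varphi$ on $\mathbb R^p$, $p\le CN_2^3$, with $M$-Lipschitz Hessians and $\varphi(0)-\inf\varphi\le\Delta$, for which the following hold.*

(a) *One call of cost $1$ finds a zero of $\nabla\varphi$.*

(b) *Every first order scheme that finds $w$ with $\|\nabla\varphi(w)\|\le\varepsilon$ and $\lambda_0(\nabla^2\varphi(w))\ge-\sqrt{M\varepsilon}$ has cost at least $cN_2$.*

*Proof.* Apply Lemma 3.8 with $\eta=\frac18$, and put

$$
\beta=2C_1\sqrt{\varepsilon/M},\qquad D=\left\lfloor\frac{\Delta}{M\beta^3}\right\rfloor,\qquad \varphi(w)=\frac{M\beta^3}{C_1}\varphi_I(w/\beta).
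$$

The bounds on the gap and on the Lipschitz constant follow from Lemma 3.8(a). Moreover, $w^t\nabla\varphi(w)>0$ for $\|w\|>\beta C_1\sqrt D$. So every stationary point of $\varphi$ on a larger ball centered at the origin is interior, which proves (a).

A point $w$ as in (b) satisfies $\|\nabla\varphi_I(w/\beta)\|\le\frac14$ and $\lambda_0(\nabla^2\varphi_I(w/\beta))\ge-\frac12$. This excludes (12), so $w$ determines a leaf of $I$ through (11). By Lemma 3.5, the cost is at least $D/2\ge cN_2$. $\square$

This order is also sharp. Cubic regularization finds such a point with $O(N_2)$ evaluations and no solver [22].

## 5. Conclusions

We determined the worst-case cost of M-stationarity for deterministic methods whose subproblem solver guarantees only first order stationarity. In sufficiently high dimension it is $\Theta(L\Delta/\varepsilon^2)$, the same as with no solver, even for one complementarity constraint. A single second order solution of the augmented Lagrangian subproblem achieves the same goal. Within this model, the separation between first and second order methods observed in [4] holds for every smooth reformulation.

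The lower bound does not cover solvers that also guarantee descent from a given point, or that return exact KKT points of problems with nonconvex constraints. Nor does it cover randomized schemes that may fail with positive probability. Extending the bound to such schemes, and finding the exact cost in fixed dimension, are left open.
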